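\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1.0in]{geometry}

\newcommand{\XX}{\mathbf{X}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\WW}{\mathbf{W}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\hw}{\widehat{\mathbf{w}}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pto}{\overset{p}{\longrightarrow}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{dfn}{Definition}
\newtheorem{prn}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
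\newtheorem{rmk}{Remark}[section]
\newtheorem{lem}{Lemma}[section]

\begin{document}

\title{The Price of Equalizing Misclassification Rates in High-dimensional
Imbalanced Classification under a Location Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In imbalanced binary classification, a common goal is to make the two
class-specific misclassification rates (MCRs) equal, conditionally on the
training data. With class sizes $n_2=o(n_1)$, the order $n_2^{-1/2}$ looks like
a natural limit for their difference. We show that it is not, when the classes
differ by a location shift. We propose a randomized rule, based on data
splitting, whose MCRs differ by at most a prescribed $\eps$ with a prescribed
probability. This guarantee holds in finite samples, in any dimension, and for
any noise distribution. We assess accuracy under normal and certain smooth
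non-normal models that have a fixed class separation and a consistently
estimable discriminant direction. If $n_1$ is at most polynomial in $n_2$, the
rule beats a random guess with probability tending to one whenever
$\eps\gg(n_1n_2)^{-1/2}$. No classifier with the same guarantee does so when
$\eps\ll(n_1n_2)^{-1/2}$, and no linear one does so when $\eps\ll n_2^{-1/2}$.
Under normality, we find the exact smallest limiting MCR for all orders of $\eps$
other than $n_1^{-1/2}$ and $(n_1n_2)^{-1/2}$, and the proposed rule comes
arbitrarily close to it. This limit is a staircase. Above $n_1^{-1/2}$, each
further factor $n_2^{-1/2}$ in the tolerance adds one hyperplane to the optimal
decision boundary. Below $n_1^{-1/2}$, the optimal rule is periodic.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Linear discriminant analysis (LDA) in high dimensions is well understood when
the two classes have comparable sizes. Without regularization it may be no
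better than a random guess \citep{bickel2004,fan2008}. Under sparsity, suitable
versions approach the Bayes rule \citep{shao2011,fan2012}, and minimax rates for
the excess error are known \citep{cai2019}. In diagnosis of rare diseases or in
fraud detection, however, the minority class size $n_2$ is far below the
majority class size $n_1$. A fitted rule then tends to have two very different
class-specific misclassification rates (MCRs).

Several methods aim to remove this difference. \citet{huang2010} corrected the
bias of diagonal discriminant scores, and \citet{bak2016} corrected that of a
thresholded independence rule. The starting point of the present work is
\citet{mojiri2021}. These authors showed that the LDA can ignore the minority
class when $n_2=o(n_1)$. They set the goal of reducing the difference between
the two MCRs given the training data, and used data splitting to remove the bias
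behind it. Their rule is asymptotically optimal in both classes. A bias
correction, however, acts only on the mean of the difference. A random part
remains, and it is driven by the minority class.

Related constraints appear elsewhere. \citet{hardt2016} and \citet{menon2018}
studied equal error rates across groups, and their cost, at the population
level. Finite-sample guarantees were given by \citet{woodworth2017} and
\citet{li2023}, and \citet{ma2026} studied fairness with imbalanced groups,
including a minimax lower bound. \citet{tong2018} controlled one conditional MCR
with high probability. To the best of our knowledge, the precision of the
available guarantees is at best the inverse square root of the size of the
smallest constrained group. Two basic questions are thus left open. How closely
can the two conditional MCRs be equalized? How much accuracy must be given up to
do so?

We study these questions when the two classes differ by a location shift, with
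an arbitrary common noise distribution. A classifier is required to keep its two
MCRs within $\eps$ of each other, with probability at least $1-\alpha$, for every
such pair of classes. Its accuracy is then evaluated at a reference model with a
fixed separation $\Delta$. The reference model may be any normal LDA model, or
one of the smooth non-normal models in Section \ref{sec:overview}. To describe
the answer, let $n_1=n_2^{\gamma}$ with $\gamma>1$, and let $\eps=n_2^{-\nu/2}$
with $\nu>0$ not an integer. The smallest level below which both MCRs can be
kept asymptotically is
\begin{equation}
\label{eq:diagram}
\begin{cases}
R_{\lfloor\nu\rfloor}(\Delta), & \nu<\gamma,\\
R^{\circ}_{\lfloor\nu\rfloor}(\Delta), & \gamma<\nu<\gamma+1,\\
1/2, & \nu>\gamma+1.
\end{cases}
\end{equation}
Here $R_m\le R_m^{\circ}<1/2$ are the values of two explicit one-dimensional
moment problems. Hence the true limit of equalization is $(n_1n_2)^{-1/2}$,
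which is below even the majority rate $n_1^{-1/2}$. Linear classifiers, with any
bias correction, cannot pass $n_2^{-1/2}$. A single data-splitting rule, called
Split-{\sc eq}, attains \eqref{eq:diagram} whenever the discriminant direction
is estimated consistently. Under normality, we also obtain the exact transitions
at the integer values of $\nu$ other than $\gamma$ and $\gamma+1$. We further
show that, for large $m$, the two prices fall from $1/2$ to $0$ at
$\Delta=\sqrt{2m}$ and $\Delta=\sqrt{8m}$, respectively.

Several ingredients have classical antecedents. The coverage of a symmetric
normal tolerance interval is insensitive, to first order, to the error in its
centre \citep{wald1946}. Higher-order insensitivity and products of estimation
errors are familiar from orthogonal estimating equations
\citep{chernozhukov2018,mackey2018}. Imposing a requirement over a confidence set
for nuisance parameters follows \citet{berger1994}, and our confidence interval
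uses the rank argument of conformal prediction \citep{vovk2005}. The moment
problems are treated by the methods of \citet{dantzig1951} and \citet{krein1977},
and $\sqrt{2m}$ is the range of weighted polynomials found by
\citet{mhaskar1984}. Our contribution is to show that these forms of
insensitivity are forced on every equalizing classifier, that nothing else is
forced in the above regimes, and that they can be achieved without knowing the
noise distribution.

Section \ref{sec:problem} formulates the problem and gives the lower bounds.
Section \ref{sec:method} introduces Split-{\sc eq} and establishes its validity
and optimality. Section \ref{sec:normal} evaluates the price under normality,
and Section \ref{sec:conclusion} concludes. Conditions, lemmas and proofs are in
Appendices A--C.

\medskip
\noindent{\bf Notation:}
Vectors and matrices are in bold, and $\|\ww\|_0$ is the number of nonzero
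entries of $\ww$. The standard normal density and distribution function are
$\varphi$ and $\Phi$. For a function $g$ on $\RR$, $g^{(j)}$ is its $j$-th
derivative and $\|g\|_q$ its $L^q$ norm. We write $a_n\ll b_n$ for
$a_n=o(b_n)$, and $a_n\sim b_n$ for $a_n/b_n\to1$. The symbols $o_p$ and $O_p$
have their usual meaning, $C$ is a generic constant, and $\mathbf{1}\{\cdot\}$
is an indicator.

\section{Equalizing the MCRs}
\label{sec:problem}

In this section, we define the equalization requirement and show what it costs
any classifier.

\subsection{Overview}
\label{sec:overview}

Let $Y\in\{1,2\}$ be the class label and $\XX\in\RR^p$ the feature vector. The
{\it shift model} $\calM$ consists of all pairs of class distributions of the
form
\[
\XX\mid (Y=k)\ \sim\ \bmu_k+\mathbf{E},\qquad k=1,2,
\]
where $\bmu_1$, $\bmu_2$ and the distribution of $\mathbf{E}$ are arbitrary. Put
$\bmu_d=\bmu_2-\bmu_1$. The training data $\calD_n$ consist of independent
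samples of sizes $n_1$ and $n_2$, together with any auxiliary randomness used in
training, and $n=n_1+n_2$.

A classifier is a measurable function $\calT(\xx;\calD_n)\in[0,1]$, the
probability of assigning $\xx$ to Class 2. It is {\it linear} if it is the
indicator of a data-dependent half-space. For a new observation $\XX^*$, its
conditional MCRs are
\[
\Pi_1=\EE\{\calT(\XX^*;\calD_n)\mid Y=1,\calD_n\},\qquad
\Pi_2=1-\EE\{\calT(\XX^*;\calD_n)\mid Y=2,\calD_n\}.
\]

\begin{dfn}
\label{def:eq}
Let $\eps>0$ and $0<\alpha<1$. A classifier is $(\eps,\alpha)$-equalized if
\[
\Pr(|\Pi_1-\Pi_2|\le\eps)\ge1-\alpha
\]
for every member of $\calM$.
\end{dfn}

Unless stated otherwise, $\alpha$ is fixed and $z=\Phi^{-1}(1-\alpha/2)$. The
random guess $\calT\equiv1/2$ is always equalized, so the issue is accuracy. We
evaluate it at a {\it reference model}. This is a sequence of members of $\calM$
for which an invertible affine map takes $\XX$ to
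$(U,\WW)\in\RR\times\RR^{p-1}$, where
\begin{equation}
\label{eq:ref}
U=\zeta+\Delta\,\mathbf{1}\{Y=2\},\qquad \zeta\sim f,
\end{equation}
and $\zeta$, $\WW$, $Y$ are independent. The vector $(\zeta,\WW)$ has mean zero
and identity covariance. The number $\Delta>0$ and the density $f$ are fixed.
The dimension $p$, the affine map and the distribution of $\WW$ may change with
$n$ in any way. If $\bSigma$ is the within-class covariance matrix, then
$\Delta^2=\bmu_d^{\top}\bSigma^{-1}\bmu_d$.

Every normal model $\XX\mid(Y=k)\sim N_p(\bmu_k,\bSigma)$ with nonsingular
$\bSigma$ and separation $\Delta$ is of this form, with $f=\varphi$. Its Bayes
rule has both MCRs equal to $\Pi^{\rm opt}=\Phi(-\Delta/2)$.

We use three conditions, listed in Appendix \ref{app:lemma}. Condition (C1) is
the imbalanced setting $n_2\to\infty$, $n_2=o(n_1)$. Condition (C2) asks $f$ to
be positive and smooth, with a finite Fisher information $I_f$ and a
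non-vanishing characteristic function. It holds for the normal density, where
$I_f=1$, and for the standardized logistic and Student densities. Condition (C3)
is needed only in Section \ref{sec:method}.

\subsection{Impact of the tolerance and imbalanced class sizes}
\label{sec:impact}

For a bounded measurable function $a$ on $\RR$, define
\[
A(d)=\int a(x+d)f(x)\,dx .
\]
Under (C2), $A$ is smooth and $|A^{(j)}|\le\|a\|_\infty\|f^{(j)}\|_1$. If
$0\le a\le1$, the rule $a(U)$ has MCRs $A(0)$ and $1-A(\Delta)$. For an integer
$m\ge0$ and $\tau\ge0$, consider the constraints
\begin{gather}
A(0)+A(\Delta)=1, \label{eq:c1}\\
A^{(j)}(\Delta)=0\ \ (1\le j<m),\qquad
|A^{(m)}(\Delta)|\le m!\,2^{m-1}\tau, \label{eq:c2}\\
a(x)+a(x+\Delta)=1\quad\text{for almost all }x. \label{eq:c3}
\end{gather}
Constraint \eqref{eq:c2} is omitted when $m=0$. The first constraint equalizes
the MCRs at the reference model. The second makes the minority MCR insensitive
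to the minority mean. The third equalizes the MCRs for every noise distribution,
provided that the shift is exactly $\Delta$. Define
\begin{align*}
R_m(\Delta;\tau)&=\inf\{A(0):\ 0\le a\le1,\ \eqref{eq:c1},\ \eqref{eq:c2}\},\\
R_m^{\circ}(\Delta;\tau)&=\inf\{A(0):\ 0\le a\le1,\ \eqref{eq:c1},\
\eqref{eq:c2},\ \eqref{eq:c3}\}.
\end{align*}
We write $R_m(\Delta)$ and $R_m^{\circ}(\Delta)$ when $\tau=0$.

\begin{prn}
\label{prop:basic}
Under Condition (C2), both infima are attained, both are convex and
non-increasing in $\tau$, and
$R_m(\Delta;\tau)\le R_m^{\circ}(\Delta;\tau)<1/2$.
\end{prn}

Our first main result shows that each constraint is forced once the tolerance
falls below a certain order.

\begin{thm}
\label{thm:lower}
Suppose that Conditions (C1) and (C2) hold, $\eps_n\to0$, and
$\eps_nn_2^{m/2}\to t<\infty$ for an integer $m\ge0$. Put
$\tau=t\,(I_f^{1/2}/z)^m$. For any sequence of $(\eps_n,\alpha)$-equalized
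classifiers and any $\delta>0$, under the reference model,
\begin{equation}
\label{eq:lower}
\liminf_{n\to\infty}\ \Pr\Big(\min_{k=1,2}\Pi_k\ge R-\delta\Big)>0
\end{equation}
in each of the following cases:
\begin{itemize}
\item[(a)] $R=R_m(\Delta;\tau)$;
\item[(b)] $R=R_m^{\circ}(\Delta;\tau)$, if $\eps_n\ll n_1^{-1/2}$;
\item[(c)] $R=1/2$, if $\eps_n\ll(n_1n_2)^{-1/2}$;
\item[(d)] $R=1/2$, if $\eps_n\ll n_2^{-1/2}$ and the classifiers either are
linear, or satisfy Definition \ref{def:eq} for all pairs of class distributions.
\end{itemize}
If $\alpha$ is replaced by $\alpha_n\to0$, then one may take $\tau=0$, and the
probability in \eqref{eq:lower} tends to one.
\end{thm}

The proof rests on a simple observation. For an equalized classifier, the set of
distributions at which the fitted rule has $|\Pi_1-\Pi_2|\le\eps_n$ is a
confidence set. It must therefore have width of order $n_2^{-1/2}$ in the shift
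and $n_1^{-1/2}$ in the noise density. A function that is small on such a set has
small derivatives. The derivatives in the shift give (a), the derivative in the
noise density gives (b), and the mixed derivative gives (c).

\begin{rmk}
\label{rmk:known}
The proof of part (a) only moves $\bmu_2$ along $\bmu_d$. That part therefore
remains true when the majority distribution and the direction of $\bmu_d$ are
known. Part (d) covers the Msplit-{\sc hr} of \citet{mojiri2021} and every other
bias-corrected linear rule. It also shows that some link between the classes,
such as a common noise distribution, is necessary for passing $n_2^{-1/2}$.
\end{rmk}

\section{Proposed Method: split-equalized rule (Split-{\sc eq})}
\label{sec:method}

The observation behind Theorem \ref{thm:lower} can be reversed. We build a
confidence set for the shift and the noise distribution of a one-dimensional
score. We then choose an accurate rule that is equalized throughout this set. As
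in \citet{mojiri2021}, data splitting separates the selection of features from
the correction of the rule.

\subsection{Split-{\sc eq} under an arbitrary noise distribution}

Fix $\eta\in(0,1/2]$ and an integer $J\ge1$. Split the majority sample into four
parts of size $N=\lfloor n_1/4\rfloor$. Split the minority sample into a first
part of size $\lceil\eta n_2\rceil$ and a second part of size
$n_2'=n_2-\lceil\eta n_2\rceil$.

The two first parts are used to compute a direction $\hw$, by any method. Let
$\bar y_k$ be the mean of $\hw^{\top}\xx$ over the second part of Class $k$, and
define the score
\[
S(\xx)=\frac{\hw^{\top}\xx-\bar y_1}{\bar y_2-\bar y_1}.
\]
On this scale the estimated shift is $1$. To measure its error, cut the third
majority part into $B=\lfloor N/n_2'\rfloor$ blocks of size $n_2'$. Put
$\alpha'=(1-\eta)\alpha$, and let $r$ be the
$\lceil(1-\alpha')(B+1)\rceil$-th smallest of the $B$ absolute block means of
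$S$. If this index exceeds $B$, or if $\bar y_1=\bar y_2$, the method returns the
random guess. Let $\widehat F$ be the empirical distribution of $S$ on the fourth
majority part, and put
\[
\rho=\Big\{\frac{\log(4/(\eta\alpha))}{2N}\Big\}^{1/2}.
\]

Consider continuous piecewise linear functions $a:\RR\to[0,1]$ with knots in
$2^{-J}\mathbb{Z}$. Let $\calA_J$ contain those that are constant on
$(-\infty,-J]$ and on $[J,\infty)$, and let $\calA_J^{\circ}$ contain those with
period $2$. We use the variation $V(g)=\int_{\RR}|g'|$ for the first class, and
$V(g)=\int_0^2|g'|$ for the second. Write
\[
g_d(x)=a(x)+a(x+d)-1 .
\]
Let $\widehat a$ minimize, over both classes,
\begin{equation}
\label{eq:obj}
\max\Big\{\int a\,d\widehat F,\ 1-\int a(\cdot+1)\,d\widehat F\Big\}
+N^{-1/4}V(a)
\end{equation}
subject to
\begin{equation}
\label{eq:con}
\Big|\int g_d\,d\widehat F\Big|+\rho\,V(g_d)\le\eps
\qquad\text{for all } d\in[1-r,1+r].
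\end{equation}
For each class this is a convex program in finitely many knot values, and
$a\equiv1/2$ is feasible. Ties are broken by a fixed measurable rule. Algorithm
\ref{alg:eq} collects the steps.

\begin{algorithm}
\caption{Computing Split-{\sc eq}.}
\label{alg:eq}
\begin{algorithmic}[1]
\REQUIRE $\calD_n$, $\xx^*$, $\eps$, $\alpha$, $\eta$ and $J$.
\STATE Compute $\hw$ from the first parts of the two classes.
\STATE Compute the score $S$ from the second parts.
\STATE Compute the half-width $r$ from the third majority part.
\STATE Compute $\widehat F$ from the fourth majority part.
\STATE Minimize \eqref{eq:obj} subject to \eqref{eq:con} over $\calA_J$ and over
$\calA_J^{\circ}$, and keep the better solution $\widehat a$.
\RETURN Class 2 with probability $\widehat a(S(\xx^*))$, and Class 1 otherwise.
\end{algorithmic}
\end{algorithm}

\begin{thm}
\label{thm:valid}
For all $n_1\ge4$, $n_2\ge2$, $p\ge1$, $\eps>0$ and $0<\alpha<1$, and for any
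method of computing $\hw$, Split-{\sc eq} is $(\eps,\alpha)$-equalized.
\end{thm}

No moment, smoothness or sparsity assumption is made here. The periodic class is
the source of the product rate. If $a(x)+a(x+1)=1$, then $g_1\equiv0$, and
$V(g_d)$ is of order $r$ on the confidence interval. The term $\rho V(g_d)$ in
\eqref{eq:con} is then a product of the two estimation errors.

\subsection{Split-{\sc eq} under the reference model}

We consider tolerances $\eps_n\to0$ such that, for an integer $m\ge0$,
\begin{equation}
\label{eq:tol}
\eps_nn_2^{m/2}\to t\in[0,\infty),\qquad \eps_nn_2^{(m+1)/2}\to\infty .
\end{equation}
Every vanishing sequence that is bounded below by a power of $n_2$ has a
subsequence of this form. The case $t=0$ lies strictly between two consecutive
powers of $n_2^{-1/2}$, and the case $t>0$ is a transition. Condition (C3) states
that the direction is consistent, that is,
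$\hw^{\top}\bmu_d/(\hw^{\top}\bSigma\hw)^{1/2}\pto\Delta$.

\begin{thm}
\label{thm:upper}
Suppose that Conditions (C1)--(C3) and \eqref{eq:tol} hold, $\eta$ is fixed, and
$J\to\infty$. Put $z_\eta=\Phi^{-1}(1-\alpha'/2)/\sqrt{1-\eta}$ and
$\tau=t/z_\eta^m$. Under the reference model, the MCRs of Split-{\sc eq} satisfy
\begin{itemize}
\item[(a)] $\max_k\Pi_k\le R_m(\Delta;\tau)+o_p(1)$, if
$\eps_n\gg n_1^{-1/2}$;
\item[(b)] $\max_k\Pi_k\le R_m^{\circ}(\Delta;\tau)+o_p(1)$, if
$\eps_n\gg(n_1n_2)^{-1/2}$.
\end{itemize}
\end{thm}

The method does not use $f$, $\Delta$ or $m$. To compare the two bounds, let
$\mathcal R$ be the infimum of all numbers $R$ for which some sequence of
$(\eps_n,\alpha)$-equalized classifiers has $\max_k\Pi_k\le R+o_p(1)$ under the
reference model.

\begin{cor}
\label{cor:main}
Suppose that Conditions (C1)--(C3) and \eqref{eq:tol} hold, and that either
$t=0$ or $f=\varphi$. Then
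\[
\mathcal R=
\begin{cases}
R_m(\Delta;t/z^m), & \eps_n\gg n_1^{-1/2},\\
R_m^{\circ}(\Delta;t/z^m), & (n_1n_2)^{-1/2}\ll\eps_n\ll n_1^{-1/2},\\
1/2, & \eps_n\ll(n_1n_2)^{-1/2}.
\end{cases}
\]
In the first two cases, Split-{\sc eq} with $J\to\infty$ attains $\mathcal R$ for
every fixed $\eta$ if $t=0$. If $t>0$, it comes arbitrarily close to
$\mathcal R$ for small $\eta$.
\end{cor}

Display \eqref{eq:diagram} is a special case. By Remark \ref{rmk:known},
knowledge of the noise distribution would not lower $\mathcal R$ as long as
$\eps_n\gg n_1^{-1/2}$. The range $n_1^{-1/2}\ll\eps_n\ll n_2^{-1/2}$ is empty
for comparable class sizes, so the steps $R_1,R_2,\ldots$ are specific to
imbalanced problems.

The dimension enters only through (C3). Under normality, a linear rule with
direction $\hw$ satisfies
$\hw^{\top}\bmu_d/(\hw^{\top}\bSigma\hw)^{1/2}
=-\Phi^{-1}(\Pi_1)-\Phi^{-1}(\Pi_2)$. Hence any linear rule whose two MCRs
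converge to $\Pi^{\rm opt}$, when trained on the first parts, supplies a suitable
direction. A standard argument gives one explicit choice.

\begin{prn}
\label{prop:direction}
Suppose that (C1) holds, the reference model is normal,
$\|\bSigma^{-1}\bmu_d\|_0\le s\le p$, and $s\log(ep/s)=o(n_2)$. Let
$\widehat\bmu_d$ and $\widehat\bSigma$ be the mean difference and the pooled
covariance matrix of the first parts. Then a maximizer $\hw$ of
$\ww^{\top}\widehat\bmu_d/(\ww^{\top}\widehat\bSigma\ww)^{1/2}$ over
$1\le\|\ww\|_0\le s$ satisfies (C3).
\end{prn}

\section{The price under normality}
\label{sec:normal}

In this section $f=\varphi$. We first describe the optimal rules, and then the
size of their MCRs.

\subsection{Form of the optimal rules}

\begin{thm}
\label{thm:shape}
Let $f=\varphi$ and $\Delta>0$.
\begin{itemize}
\item[(a)] The minimizer in $R_m(\Delta)$ is unique almost everywhere, and it is
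an indicator function with exactly $m+1$ jumps. Moreover,
\[
\Pi^{\rm opt}=R_0(\Delta)<R_1(\Delta)<R_2(\Delta)<\cdots,
\qquad R_m(\Delta)<R_m^{\circ}(\Delta).
\]
\item[(b)] $R_1(\Delta)=2\Phi(-c)$, where $c>0$ solves
$2\Phi(-c)=\Phi(c-\Delta)-\Phi(-c-\Delta)$.
\item[(c)] $R_1^{\circ}(\Delta)$ is the probability that the integer nearest to
$\zeta/\Delta$ is odd. In particular, $R_1^{\circ}(\Delta)<2\Pi^{\rm opt}$.
\end{itemize}
\end{thm}

In $\RR^p$, the optimal rule of order $m$ alternates between the two classes
across $m+1$ parallel hyperplanes. For $m=0$ it is the Bayes rule. For $m=1$ it
assigns to the minority class a slab centred at the minority mean. As an
illustration, take $\Delta^2=8.7$, one of the values in the simulations of
\citet{mojiri2021}. Then $\Pi^{\rm opt}\approx7.0\%$, $R_1\approx9.8\%$ and
$R_1^{\circ}\approx14.0\%$.

\subsection{Impact of the discriminative power}

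The next result concerns the functions $R_m$ and $R_m^{\circ}$ themselves. Its
limits are thus taken after $n\to\infty$.

\begin{thm}
\label{thm:edge}
Let $f=\varphi$, and let $\Delta>0$ and $m\ge1$ vary together.
\begin{itemize}
\item[(a)] If $\Delta\to\infty$ and $m=o(\Delta^2)$, then
$\log R_m(\Delta)\sim\log R_m^{\circ}(\Delta)\sim-\Delta^2/8$.
\item[(b)] If $m\to\infty$ and $\Delta-\sqrt{2m}\to u\in[-\infty,\infty]$, then
\[
R_m(\Delta)\to\frac{\Phi(-u)}{1+\Phi(-u)} .
\]
\item[(c)] If $m\to\infty$ and $\Delta-\sqrt{8m}\to u\in[-\infty,\infty]$, then
$R_m^{\circ}(\Delta)\to0$ for $u>0$, and $R_m^{\circ}(\Delta)\to1/2$ for $u<0$.
\end{itemize}
\end{thm}

By part (a), equalization of any fixed order preserves the error exponent of the
Bayes rule. By parts (b) and (c), a large separation $\Delta$ pays for about
$\Delta^2/2$ steps of the first staircase and $\Delta^2/8$ steps of the second.
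Part (b) also gives $R_m(\Delta)\to1/2$ for fixed $\Delta$. Together with Theorem
\ref{thm:lower}(a), this shows that under normality $\mathcal R=1/2$ when
$\eps_n$ is smaller than every power of $n_2^{-1}$, however large $n_1$ is.

\section{Conclusion}
\label{sec:conclusion}

We have studied how closely the two conditional MCRs can be equalized when the
classes differ by a location shift. Linear rules stop at the order $n_2^{-1/2}$.
Nonlinear rules reach any tolerance above $(n_1n_2)^{-1/2}$ at a nontrivial
accuracy, provided that $n_1$ is at most polynomial in $n_2$ and our conditions
hold. No rule does so below that order. The price in accuracy is given by two
moment problems. It is positive under normality, so tight equalization is of
interest when equality of the two rates is itself a requirement.

Some cases remain open. When $\eps_n$ is of the exact order $n_1^{-1/2}$ or
$(n_1n_2)^{-1/2}$, our results bound $\mathcal R$ but do not determine it. For
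non-normal $f$ and $t>0$, the constants in Theorems \ref{thm:lower} and
\ref{thm:upper} differ, since the sample mean is then inefficient. Our accuracy
results are asymptotic, and we have not examined Split-{\sc eq} numerically.
Unequal covariance matrices and problems with more than two classes are natural
next steps.

\appendix

\section{Technical Lemmas}
\label{app:lemma}

\noindent{\bf Technical Conditions:}
\begin{itemize}
\item[(C1)] $n_2\to\infty$ and $n_2=o(n_1)$.
\item[(C2)] The density $f$ has mean $0$ and variance $1$. It is positive and
infinitely differentiable, all its derivatives are integrable,
$I_f=\int f'^2/f<\infty$, and its characteristic function has no real zero.
\item[(C3)] For each fixed $\eta$, under the reference model,
$\hw^{\top}\bmu_d/(\hw^{\top}\bSigma\hw)^{1/2}\pto\Delta$.
\end{itemize}

The first lemma is a local form of the classical fact that a confidence set for
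a normal mean cannot always be shorter than the usual interval.

\begin{lem}
\label{lem:length}
For $h\in\RR$, let $P_h$ be sequences of mutually absolutely continuous laws
such that, under $P_0$, $\log(dP_h/dP_0)=hZ_n-h^2/2+o_p(1)$ and $Z_n$ converges
in law to $N(0,1)$. Let $\chi(h)\in[0,1]$ be jointly measurable in $h$ and the
data. Suppose that $z'>0$ and $\EE_h\chi(h)\ge q>2\Phi(z')-1$ for all $h$ and all
large $n$. Then there is $H<\infty$ such that the event
$\calE=\{\int_{-H}^H\chi(h)\,dh\ge2z'\}$ satisfies $\liminf P_0(\calE)>0$.
\end{lem}

\noindent{\bf Proof}.
Choose $H$ with $2H\{q-2\Phi(z')+1\}>1$, and suppose that $P_0(\calE)\to0$ along
a subsequence. The likelihood ratios have mean one, as do their weak limits, so
they are uniformly integrable. Hence, for each $h$,
\[
q\le\EE_0\Big[\chi(h)\,\mathbf{1}\{|Z_n|\le H\}
\frac{\varphi(h-Z_n)}{\varphi(Z_n)}\Big]+P_h(|Z_n|>H)+o(1).
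\]
We integrate over $h\in[-H,H]$ and use bounded convergence. Outside $\calE$ we
have $\int_{-H}^H\chi(h)\varphi(h-Z_n)\,dh\le2\Phi(z')-1$, because $\varphi$ is
symmetric and unimodal. Also
$\EE_0[\mathbf{1}\{|Z_n|\le H\}/\varphi(Z_n)]\to2H$. Under $P_h$, $Z_n$ converges
in law to $N(h,1)$, so the integral of the second term has a limit of at most
$2\int_0^\infty\Phi(-x)\,dx<1$. Thus $2Hq\le2H\{2\Phi(z')-1\}+1$, a
contradiction. $\blacksquare$

\begin{lem}
\label{lem:polya}
Let $j\ge1$, and let $g$ be smooth with $|g^{(j+1)}|\le K$. If $|g|\le\eps$ on a
subset of $[\Delta-r',\Delta+r']$ of Lebesgue measure at least $2r>0$, then
\[
|g^{(j)}(\Delta)|\le j!\,2^{j-1}r^{-j}\{\eps+K(r')^{j+1}\}.
\]
\end{lem}

\noindent{\bf Proof}.
The inequality of \citet{polya1928} states that, for a real polynomial $P$ of
degree $j$ with leading coefficient $c\ne0$, the set $\{x\in\RR:|P(x)|\le M\}$
has measure at most $4\{M/(2|c|)\}^{1/j}$. Apply it to the Taylor polynomial of
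$g$ at $\Delta$, with $c=g^{(j)}(\Delta)/j!$ and $M=\eps+K(r')^{j+1}$.
$\blacksquare$

\medskip
Call a function {\it dyadic} if it is continuous and piecewise linear, with knots
in $\Delta2^{-J}\mathbb{Z}$ for some $J$. Let $\calU^-$ be the space of dyadic
functions with $a(x+\Delta)=-a(x)$, and let $\calU^{\circ}$ be the sum of
$\calU^-$ and the constants. Let $\calU$ be the space of dyadic functions that
are constant near $-\infty$ and near $+\infty$. Put
\[
\Lambda(a)=\big(A(0)+A(\Delta),\,A'(\Delta),\ldots,A^{(m)}(\Delta)\big).
\]

\begin{lem}
\label{lem:onto}
Under Condition (C2), the map
$a\mapsto(A(\Delta),A'(\Delta),\ldots,A^{(m)}(\Delta))$ takes $\calU^-$ onto
$\RR^{m+1}$. The map $\Lambda$ takes each of $\calU^{\circ}$ and $\calU$ onto
$\RR^{m+1}$.
\end{lem}

\noindent{\bf Proof}.
If the first claim fails, there is a nonzero real polynomial $P$ such that
$P(\partial)A(\Delta)=0$ for all $a\in\calU^-$. Let $\omega$ be an odd multiple
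of $\pi/\Delta$. Both $\cos\omega x$ and $\sin\omega x$ are uniform limits of
members of $\calU^-$. Therefore $P(i\omega)\int e^{i\omega x}f(x)\,dx=0$. By
(C2), $P$ has infinitely many zeros, which is impossible.

The first component of $\Lambda$ vanishes on $\calU^-$, and
$\Lambda(1)=(2,0,\ldots,0)$. So $\Lambda(\calU^{\circ})=\RR^{m+1}$. Every member
of $\calU^{\circ}$ is a bounded pointwise limit of members of $\calU$. Hence the
subspace $\Lambda(\calU)$ is dense in $\RR^{m+1}$, and so equals it.
$\blacksquare$

\medskip
The next lemma is a restricted range inequality of the type studied by
\citet{mhaskar1984}. We include a proof. For $m\ge1$ and $\ell>0$, let
\[
\kappa(m,\ell)=\sup_{P\ne0,\ \deg P\le m}
\frac{\int_{|x|>\ell}|P|\varphi}{\int_{|x|\le\ell}|P|\varphi}.
\]

\begin{lem}
\label{lem:range}
If $m\to\infty$ and $\ell\ge\sqrt{2m}+\delta$ for a fixed $\delta>0$, then
$\kappa(m,\ell)\to0$. If $\ell\to\infty$ and $m=o(\ell^2)$, then
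$\log\kappa(m,\ell)\le-\{1+o(1)\}\ell^2/2$.
\end{lem}

\noindent{\bf Proof}.
The function $\psi=P\varphi$ lies in the span of the orthonormal Hermite
functions $h_0,\ldots,h_m$, where $h_j$ is a polynomial of degree $j$ times
$e^{-x^2/2}$. So $\psi(x)^2\le K(x)\|\psi\|_2^2$, with $K=\sum_{j\le m}h_j^2$.
For $\vartheta>0$, Mehler's formula gives
\[
K(x)\le e^{2m\vartheta}\sum_{j\ge0}e^{-2j\vartheta}h_j(x)^2
=\frac{\exp(2m\vartheta-x^2\tanh\vartheta)}{\{\pi(1-e^{-4\vartheta})\}^{1/2}} .
\]
The choice $\vartheta=1/m$ yields $K\le Cm^{1/2}$. Since
$\|\psi\|_2^2\le\|\psi\|_\infty\|\psi\|_1$, it follows that
$\|\psi\|_2\le Cm^{1/4}\|\psi\|_1$. Integrating $K^{1/2}$ over $|x|>\ell$, we
obtain, for every $\vartheta>0$,
\[
\frac{\kappa}{1+\kappa}\le Cm^{1/4}(1+\vartheta^{-1})
\exp\Big(m\vartheta-\frac{\ell^2}{2}\tanh\vartheta\Big).
\]
For the first claim, take $\vartheta=m^{-1/3}$ and use
$\tanh\vartheta\ge\vartheta-\vartheta^3/3$. The exponent is then at most
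$1/3-\delta m^{1/6}/2$. For the second claim, take $\vartheta$ fixed and
arbitrarily large. $\blacksquare$

\begin{lem}
\label{lem:bulk}
Let $0\le a\le1$ and $0\le c\le1$ satisfy $\int(a-c)P\varphi=0$ for all
polynomials $P$ of degree at most $m$. Let $\xi\sim N(0,1)$, and fix
$\sigma,\delta>0$. As $m\to\infty$, uniformly in $a$, $c$ and
$|x_0|\le\sqrt{2m}-\delta$,
\[
|\EE\,a(x_0+\sigma\xi)-c|\le4\sigma/\delta+o(1).
\]
\end{lem}

\noindent{\bf Proof}.
Let $g$ be the square root of the $N(x_0,\sigma^2)$ density. The operator
$\mathcal H=-\partial^2+x^2/4-1/2$ has an orthonormal eigenbasis of $L^2(\RR)$.
Its $j$-th member has eigenvalue $j$, and is a polynomial of degree $j$ times
$\varphi^{1/2}$. Since $x^2-x_0^2=2x_0(x-x_0)+(x-x_0)^2$,
\[
\|(\mathcal H-x_0^2/4)g\|_2\le|x_0|\sigma/2+C_\sigma ,
\]
where $C_\sigma$ depends only on $\sigma$. Let $g^{\perp}$ be the component of
$g$ with eigenvalues $j>m/2$. As $m/2-x_0^2/4\ge\delta\sqrt{2m}/4$, we have
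$\|g^{\perp}\|_2\le2\sigma/\delta+o(1)$. Now $(g-g^{\perp})^2=P\varphi$ with
$\deg P\le m$, and $\|g^2-P\varphi\|_1\le2\|g^{\perp}\|_2$ by the
Cauchy--Schwarz inequality. The result follows from
$\int(a-c)g^2=\int(a-c)(g^2-P\varphi)$. $\blacksquare$

\section{Proofs of the main results}
\label{app:proofs}

\noindent{\bf Proof of Theorem \ref{thm:lower}}.
We work in the coordinates $(U,\WW)$ of \eqref{eq:ref}. Let
$a(u)=\EE_{\WW}\calT(u,\WW;\calD_n)$, a random function with values in $[0,1]$.
Under the reference model, $\Pi_1=A(0)$ and $\Pi_2=1-A(\Delta)$.

Let $\phi_1,\phi_2,\ldots$ be smooth compactly supported functions with integral
zero, dense among all such functions in the norm $\|\phi\|_1+\|\phi'\|_1$. Put
\[
A_l(d)=\int a(x+d)\phi_l(x)\,dx,\quad
G_0(d)=A(0)+A(d)-1,\quad G_l(d)=A_l(0)+A_l(d).
\]
Each derivative of each of these functions is bounded uniformly in $a$.

\smallskip
{\it Step 1: reduction to finitely many approximate constraints.}
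Suppose that $G_0(\Delta)=0$. We have the following implications.
\begin{itemize}
\item If $G_l(\Delta)=0$ for all $l\ge1$, then $a(x)+a(x+\Delta)$ is almost
everywhere constant. The constant is $1$, so \eqref{eq:c3} holds.
\item If $A_l'(\Delta)=0$ for all $l$, then the distributional derivative of $a$
is constant. Since $a$ is bounded, $a$ is constant, and so $a=1/2$.
\item If $a$ is monotone and $A'(\Delta)=\int f(x-\Delta)\,da(x)=0$, then
$a=1/2$, because $f>0$.
\item If $A_l(\Delta)=0$ for all $l$, then again $a=1/2$.
\end{itemize}
For part (a), consider the constraints \eqref{eq:c1}--\eqref{eq:c2}. For part
(b), add the hypothesis of the first implication. For part (c) and the two cases
of part (d), take \eqref{eq:c1} with the hypothesis of the second, third and
fourth implication, respectively. In each case the constraints imply $A(0)\ge R$.

The set $\{0\le a\le1\}$ is weak-$*$ compact in $L^\infty(\RR)$, its monotone
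members form a closed subset, and all the above functionals are weak-$*$
continuous. By the finite intersection property, there are $L<\infty$ and
$\delta'>0$ with the following property: if the scalar constraints with $l\le L$
hold up to an error $\delta'$, then $A(0)>R-\delta/2$. We take
$\delta'<\delta/2$, so that both MCRs then exceed $R-\delta$. It remains to
verify these approximate constraints with non-vanishing probability.

\smallskip
{\it Step 2: a confidence set.}
For $h\in\RR$ and $\mathbf b\in[-\beta,\beta]^L$, let
\[
d_h=\Delta+\frac{h}{\sqrt{n_2I_f}},\qquad
f_{\mathbf b}=f+n_1^{-1/2}\sum_{l\le L}b_l\phi_l .
\]
For large $n$, $f_{\mathbf b}$ is a positive density. Let $P_{h,\mathbf b}$ be the
law of $\calD_n$ when $(\Delta,f)$ in \eqref{eq:ref} is replaced by
$(d_h,f_{\mathbf b})$. This is a member of $\calM$, under which
$\Pi_1-\Pi_2$ equals
\[
G(h,\mathbf b)=G_0(d_h)+n_1^{-1/2}\sum_{l\le L}b_lG_l(d_h).
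\]
The $\chi^2$ divergence of $P_{h,\mathbf b}$ from $P_{h,\mathbf 0}$ is at most
$(1+C\beta^2/n_1)^{n}-1$, uniformly in $h$. Fix $z'\in(0,z)$, and take $\beta$ so
small that the total variation distance between these laws is at most
$\Phi(z)-\Phi(z')$.

Let $\chi(h)$ be the fraction of the cube $[-\beta,\beta]^L$ on which
$|G(h,\mathbf b)|\le\eps_n$. By Definition \ref{def:eq},
\[
\EE_{h,\mathbf 0}\,\chi(h)\ge\Phi(z)+\Phi(z')-1>2\Phi(z')-1 .
\]
A smooth location family with finite Fisher information is locally
asymptotically normal \citep[Theorem 7.2 and Example 7.8]{vaart1998}. So Lemma
\ref{lem:length} applies to $P_{h,\mathbf 0}$. For some $H$, the event
$\calE=\{\int_{-H}^H\chi\ge2z'\}$ has non-vanishing probability under the
reference model.

\smallskip
{\it Step 3: derivatives in the shift.}
On $\calE$, Fubini's theorem gives a vector $\mathbf b$ for which
$\{h\in[-H,H]:|G(h,\mathbf b)|\le\eps_n\}$ has measure at least $2z'$. Hence
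$|G_0(\Delta)|\le\eps_n+O(n_2^{-1/2})$. Apply Lemma \ref{lem:polya} to
$G_0+n_1^{-1/2}\sum_lb_lG_l$, with $r=z'/\sqrt{n_2I_f}$ and
$r'=H/\sqrt{n_2I_f}$. For each fixed $j\ge1$ it gives
\begin{equation}
\label{eq:deriv}
|A^{(j)}(\Delta)|\le j!\,2^{j-1}\eps_nn_2^{j/2}\big(I_f^{1/2}/z'\big)^j
+O(n_2^{-1/2}).
\end{equation}
The remainder terms are deterministic. If $z'$ was chosen close enough to $z$,
then \eqref{eq:c1}--\eqref{eq:c2} hold up to $\delta'$ for large $n$. This proves
(a), for which one may take $L=0$. A linear classifier has a monotone $a$, so
\eqref{eq:deriv} with $j=1$ also proves the first case of (d).

\smallskip
{\it Step 4: derivatives in the noise density.}
On $\calE$, the set $\{h\in[-H,H]:\chi(h)\ge z'/(2H)\}$ has measure at least
$z'$. Since $G$ is affine in $b_l$,
\[
\chi(h)\,|G_l(d_h)|\le\eps_n\sqrt{n_1}/\beta .
\]
Thus $|G_l(d_h)|\le C\eps_n\sqrt{n_1}$ on that set. By the mean value theorem,
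and by Lemma \ref{lem:polya} with $j=1$,
\[
|G_l(\Delta)|\le C\eps_n\sqrt{n_1}+O(n_2^{-1/2}),\qquad
|A_l'(\Delta)|\le C\eps_n\sqrt{n_1n_2}+O(n_2^{-1/2}),
\]
for $1\le l\le L$. Together with Step 3, this proves (b) and (c).

For the second case of (d), perturb only the minority noise density, to
$f+n_2^{-1/2}\sum_lb_l\phi_l$. Step 2 is unchanged, except that now
$G(h,\mathbf b)=G_0(d_h)+n_2^{-1/2}\sum_lb_lA_l(d_h)$. The same arguments give
$G_0(\Delta)=o(1)$ and $|A_l(\Delta)|\le C\eps_n\sqrt{n_2}+o(1)$ on $\calE$.

\smallskip
{\it Step 5: the case $\alpha_n\to0$.}
The law $P_{0,\mathbf 0}$ is contiguous to $P_{h,\mathbf 0}$ by local asymptotic
normality. The latter is contiguous to $P_{h,\mathbf b}$, because the $\chi^2$
divergence in this direction is also bounded. Hence
$P_{0,\mathbf 0}(|G(h,\mathbf b)|\le\eps_n)\to1$ for every $(h,\mathbf b)$, and
$\int_{-H}^H\chi\pto2H$ for every $H$. Apply Step 1 with $\tau=0$, and Steps 3
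and 4 with $z'=H/2$ sufficiently large. The event $\calE$ now has probability
tending to one. $\blacksquare$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:valid}}.
The random guess has equal MCRs, so consider the other case. Given
$(\hw,\bar y_1,\bar y_2)$, let $F$ be the distribution of $S(\XX^*)$ in Class 1.
In Class 2 it is shifted by $d^*=\hw^{\top}\bmu_d/(\bar y_2-\bar y_1)$. Therefore
$\Pi_1-\Pi_2=\int g_{d^*}\,dF$, where $g_d$ is formed from $\widehat a$.

Given $(\hw,\bar y_1)$, the variable $\bar y_2-\hw^{\top}\bmu_d$ and the $B$
block means of $\hw^{\top}\xx$ are independent and identically distributed. So
are their distances from $\bar y_1$. By exchangeability, the first distance
exceeds the $\lceil(1-\alpha')(B+1)\rceil$-th smallest of the others with
probability at most $\alpha'$. After division by $|\bar y_2-\bar y_1|$, this is
the event $|d^*-1|>r$.

Let $F^{\circ}$ and $\widehat F^{\circ}$ be the images of $F$ and $\widehat F$
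under reduction modulo $2$, and let
\[
D=\max\{\|\widehat F-F\|_\infty,\ \|\widehat F^{\circ}-F^{\circ}\|_\infty\}
\]
be the larger of the two Kolmogorov distances. The inequality of
\citet{massart1990} states that the Kolmogorov distance for a sample of size $N$
from any distribution exceeds $x$ with probability at most $2e^{-2Nx^2}$. The
fourth majority part is independent of $(\hw,\bar y_1,\bar y_2)$, so
\begin{equation}
\label{eq:dkw}
\Pr(D>x)\le4e^{-2Nx^2}.
\end{equation}
In particular, $\Pr(D>\rho)\le\eta\alpha$. Let $g$ be a Lipschitz function that
either is constant near both ends of $\RR$, or has period $2$. Integration by
parts, on $\RR$ or on $[0,2]$, gives
\begin{equation}
\label{eq:parts}
\Big|\int g\,dF-\int g\,d\widehat F\Big|\le D\,V(g).
\end{equation}
With probability at least $1-\alpha'-\eta\alpha=1-\alpha$, either the random
guess is returned, or $|d^*-1|\le r$ and $D\le\rho$. In the latter case,
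\eqref{eq:con} and \eqref{eq:parts} give $|\Pi_1-\Pi_2|\le\eps$. $\blacksquare$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:upper}}.
Let $R$ denote $R_m(\Delta;\tau)$ in part (a), and $R_m^{\circ}(\Delta;\tau)$ in
part (b). We construct a feasible function whose objective is close to $R$.

\smallskip
{\it Step 1: the score.}
An affine change of $\hw^{\top}\xx$ leaves $S$ unchanged. We may thus replace
$\hw^{\top}\XX$ by $c_nU+\mathbf v_n^{\top}\WW$, with
$c_n^2+\|\mathbf v_n\|_2^2=1$. Condition (C3) says that $c_n\pto1$. Then
$\bar y_1=O_p(n_1^{-1/2})=o_p(n_2^{-1/2})$, $\bar y_2\pto\Delta$, and
$d^*\pto1$.

Given $\hw$, a block mean multiplied by $\sqrt{n_2'}$ is $c_n$ times a normalized
sum of copies of $\zeta$, plus a centred term of variance $\|\mathbf v_n\|_2^2$.
Its law converges to $N(0,1)$ in probability. Since $B\to\infty$, the empirical
quantile converges as well. Hence $r_n=\Delta r$ satisfies
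\begin{equation}
\label{eq:width}
\sqrt{n_2}\,r_n\pto z_\eta .
\end{equation}

From now on we use the rescaled score $\Delta S$, and rescale the argument of $a$
accordingly. This does not change $V$. The interval in \eqref{eq:con} becomes
$[\Delta-r_n,\Delta+r_n]$. Let $f_n$ be the conditional density of
$\Delta S(\XX^*)$ in Class 1. It is the density of $c_n'\zeta+\zeta_n'$, where
$c_n'\pto1$, and $\zeta_n'$ is independent of $\zeta$ with conditional second
moment $o_p(1)$. Translation and dilation are continuous in $L^1$, so
\begin{equation}
\label{eq:L1}
\|f_n^{(j)}-f^{(j)}\|_1\pto0\qquad\text{for every } j\ge0 .
\end{equation}
Let $\Lambda_n$ be the map $\Lambda$ with $f_n$ in place of $f$.

\smallskip
{\it Step 2: a candidate.}
Let $\mathcal V=\calU$ in part (a), and $\mathcal V=\calU^{\circ}$ in part (b).
By Lemma \ref{lem:onto}, there are an $(m+1)$-dimensional subspace
$\mathcal V_0\subset\mathcal V$ and a constant $K$ such that
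$\|e\|_\infty\le K\|\Lambda(e)\|_2$ for $e\in\mathcal V_0$.

Fix $\lambda\in(0,1)$. Let $a^*$ attain $R$, and put
$a_\lambda=(1-\lambda)a^*+\lambda/2$. This function takes values in
$[\lambda/2,1-\lambda/2]$, and its majority MCR is at most $R+\lambda/2$. For
$m\ge1$,
\[
\Lambda(a_\lambda)=(1,0,\ldots,0,\theta),\qquad
|\theta|\le(1-\lambda)\,m!\,2^{m-1}\tau ,
\]
and for $m=0$, $\Lambda(a_\lambda)=1$. Interpolate local averages of $a_\lambda$
linearly on finer and finer dyadic grids. In part (a), also freeze the result
outside a growing interval. This preserves the range, and \eqref{eq:c3} in part
(b), and it converges almost everywhere. We obtain a fixed
$\tilde a\in\mathcal V$, with values in $[\lambda/2,1-\lambda/2]$, such that
\[
\|\Lambda(\tilde a)-\Lambda(a_\lambda)\|_2\le\lambda/(8K),\qquad
\int\tilde af\le R+\lambda .
\]

Let $T_m$ be the Chebyshev polynomial of degree $m$. For $m\ge1$ it has leading
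coefficient $2^{m-1}$, and $|T_m|\le1$ on $[-1,1]$. Put $q_n=0$ if $m=0$, and
otherwise
\[
q_n(d)=\frac{\theta\,r_n^m}{m!\,2^{m-1}}\ T_m\Big(\frac{d-\Delta}{r_n}\Big).
\]
The vector $(1+q_n(\Delta),q_n'(\Delta),\ldots,q_n^{(m)}(\Delta))$ converges in
probability to $\Lambda(a_\lambda)$. By \eqref{eq:L1}, with probability tending
to one it equals $\Lambda_n(\tilde a+e_n)$ for some $e_n\in\mathcal V_0$ with
$\|e_n\|_\infty\le\lambda/4$. The function $a_n=\tilde a+e_n$ then takes values
in $[0,1]$. It stays in a bounded subset of a fixed finite-dimensional subspace
of $\mathcal V$. Since $J\to\infty$, it belongs to the rescaled class $\calA_J$
or $\calA_J^{\circ}$ for large $n$.

\smallskip
{\it Step 3: feasibility.}
Form $g_d$ from $a_n$. By construction, the Taylor polynomial of degree $m$ of
$d\mapsto\int g_df_n$ at $\Delta$ is $q_n$. By \eqref{eq:tol}, \eqref{eq:width}
and \eqref{eq:L1},
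\[
\sup_{|d-\Delta|\le r_n}\Big|\int g_df_n\Big|
\le(1-\lambda)\tau r_n^m+O_p(r_n^{m+1})\le\{1-\lambda+o_p(1)\}\eps_n .
\]
By \eqref{eq:parts}, the left side of \eqref{eq:con} exceeds $|\int g_df_n|$ by at
most $(D+\rho)V(g_d)$. By \eqref{eq:dkw}, $D+\rho=O_p(n_1^{-1/2})$.

In part (a), $V(g_d)\le2V(a_n)=O(1)$. In part (b), $g_\Delta$ is constant and
$a_n'$ has bounded variation on a period. Therefore
\[
V(g_d)=\int_0^{2\Delta}|a_n'(x+d)-a_n'(x+\Delta)|\,dx\le C|d-\Delta|
=O_p(n_2^{-1/2}).
\]
In both cases $(D+\rho)V(g_d)=o_p(\eps_n)$, uniformly on the interval. So $a_n$
is feasible with probability tending to one.

\smallskip
{\it Step 4: accuracy.}
We have $\int a_nf_n\le R+2\lambda+o_p(1)$, $\int g_\Delta f_n=o_p(1)$ and
$V(a_n)=O(1)$. Thus the objective \eqref{eq:obj} is at most $R+2\lambda+o_p(1)$
at $a_n$, and hence also at $\widehat a$. With probability tending to one,
$D\le N^{-1/4}$. Then \eqref{eq:parts} shows that
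$\Pi_1=\int\widehat af_n$ and $1-\int\widehat a(\cdot+\Delta)f_n$ are both at
most the objective at $\widehat a$. The second quantity differs from $\Pi_2$ by
at most $\Delta|d^*-1|\,\|f_n'\|_1=o_p(1)$. Since $\lambda$ is arbitrary, the
proof is complete. $\blacksquare$

\bigskip
\noindent{\bf Proof of Corollary \ref{cor:main}}.
If $t=0$ or $I_f=1$, then $\tau=t/z^m$ in Theorem \ref{thm:lower}, which gives
the lower bounds. The random guess gives the upper bound in the third case. In
the other two cases, use Theorems \ref{thm:valid} and \ref{thm:upper}. If $t=0$,
the bounds agree for every $\eta$. If $t>0$, then $z_\eta\to z$ as $\eta\to0$,
and both prices are continuous in $\tau>0$ by convexity. $\blacksquare$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:shape}}.
For $f=\varphi$, $A^{(j)}(\Delta)$ is the integral of $a(x+\Delta)\varphi(x)$
against the Hermite polynomial of degree $j$. So \eqref{eq:c2} with $\tau=0$ is
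equivalent to
\begin{equation}
\label{eq:moment}
\int\{a(x+\Delta)-A(\Delta)\}P(x)\varphi(x)\,dx=0
\qquad\text{whenever }\deg P\le m .
\end{equation}

{\bf (a)} As $a$ ranges over $\{0\le a\le1\}$, the vectors
$(A(0),A(\Delta),A'(\Delta),\ldots,A^{(m)}(\Delta))$ form a compact convex set.
The point $(R_m,1-R_m,0,\ldots,0)$ lies on its boundary. Take a supporting
hyperplane there. Every minimizer then maximizes
\[
\int a(x)\{c\,e^{-\Delta x}+P(x)\}\varphi(x-\Delta)\,dx,
\]
for one fixed pair $(c,P)\ne(0,0)$ with $\deg P\le m$. By Rolle's theorem, the
function in braces has at most $m+1$ real zeros. So the minimizer is unique, and
it is an indicator with at most $m+1$ jumps.

By \eqref{eq:c1} this indicator is not constant, so $0<A(\Delta)<1$. Thus
$a-A(\Delta)$ changes sign exactly at the jumps. If there were at most $m$ jumps,
the polynomial with simple zeros at the jumps of $a(\cdot+\Delta)$ would violate
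\eqref{eq:moment}. Hence there are exactly $m+1$.

For $m=0$, \eqref{eq:c1} places the jump at $\Delta/2$, which gives
$R_0=\Pi^{\rm opt}$. The minimizers in $R_{m+1}$ and $R_m^{\circ}$ are feasible
for $R_m$, and neither is an indicator with $m+1$ jumps. Uniqueness gives the
strict inequalities.

{\bf (b)} There are two jumps. By \eqref{eq:moment} with $P(x)=x$, they are at
$\Delta\pm c$. Since $R_1<1/2$, we have $A(\Delta)>A(0)$, so $a=1$ between the
jumps. Constraint \eqref{eq:c1} is the stated equation.

{\bf (c)} Let $w(x)=\sum_{j\in\mathbb Z}\varphi(x+2j\Delta)$. This wrapped normal
density is even, has period $2\Delta$, and decreases on $[0,\Delta]$, as Jacobi's
product formula shows. Under \eqref{eq:c3},
\[
A(0)=\int_{-\Delta/2}^{\Delta/2}\big[a(x)w(x)+\{1-a(x)\}w(x+\Delta)\big]\,dx .
\]
This is smallest for $a=0$ on $(-\Delta/2,\Delta/2)$. The resulting square wave
is symmetric about $\Delta$, so it also satisfies $A'(\Delta)=0$. Its MCR is the
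stated probability, which is less than $\Pr(|\zeta|>\Delta/2)$. $\blacksquare$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:edge}}.
We move the origin to the minority mean, so that the majority mean is $-\Delta$.
By \eqref{eq:moment}, a rule $a$ satisfies \eqref{eq:c2} with $\tau=0$ and has
minority MCR $\varrho$ if and only if
\begin{equation}
\label{eq:moment2}
\int(a-1+\varrho)\,\psi=0\qquad\text{for all }\psi=P\varphi,\ \deg P\le m .
\end{equation}

{\it Upper bound for $R_m$.}
Fix $\varrho\in(0,1/2]$ and $\delta>0$. Let $\ell=\sqrt{2m}+\delta$,
$\kappa=\kappa(m,\ell)$ and $a_0=(1-\varrho)\mathbf{1}\{|x|\le\ell\}$. The
functional $\psi\mapsto\int(a_0-1+\varrho)\psi$ has norm at most $\kappa$ with
respect to $L^1[-\ell,\ell]$. By the Hahn--Banach theorem, there is a function $e$
supported on $[-\ell,\ell]$, with $|e|\le\kappa$, such that $a_0+e$ satisfies
\eqref{eq:moment2}. By Lemma \ref{lem:range}, $\kappa\to0$. So $0\le a_0+e\le1$
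for large $m$, and the majority MCR of this rule is at most
$(1-\varrho)\Phi(\ell-\Delta)+\kappa$.

Mixing the rule with the constant $0$ or $1$ preserves \eqref{eq:c2}, and
equalizes the MCRs without raising the larger one. In part (b), therefore,
\[
\limsup R_m(\Delta)\le\max\{\varrho,\ (1-\varrho)\Phi(\delta-u)\}.
\]
Letting $\delta\to0$ and optimizing over $\varrho$ gives the upper bound in (b).

\smallskip
{\it Upper bound for $R_m^{\circ}$.}
Now let $\ell=\Delta/2$ and $\kappa=\kappa(m,\ell)$. We claim that
\begin{equation}
\label{eq:perbound}
R_m^{\circ}(\Delta)\le2\kappa .
\end{equation}
We may assume that $\kappa\le1/4$. Put $\varrho=2\kappa$. Let $a_0$ equal
$1-\varrho$ on $(-\ell,\ell)$, and extend it by \eqref{eq:c3}. For
$\psi=P\varphi$, let $\tilde\psi(x)=\sum_{j\in\mathbb Z}(-1)^j\psi(x+j\Delta)$.
Then $\int_{-\ell}^{\ell}|\tilde\psi|\ge(1-\kappa)\int_{-\ell}^{\ell}|\psi|$, and
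hence
\[
\Big|\int(a_0-1+\varrho)\psi\Big|\le\kappa\int_{-\ell}^{\ell}|\psi|
\le2\kappa\int_{-\ell}^{\ell}|\tilde\psi| .
\]
By the Hahn--Banach theorem, there is $e$ on $[-\ell,\ell]$ with $|e|\le2\kappa$
and $\int_{-\ell}^{\ell}e\tilde\psi=-\int(a_0-1+\varrho)\psi$ for all such $\psi$.
Extend it by $e(x+\Delta)=-e(x)$, so that
$\int e\psi=\int_{-\ell}^{\ell}e\tilde\psi$. The rule $a_0+e$ takes values in
$[0,1]$, and satisfies \eqref{eq:c3} and \eqref{eq:moment2}. Both of its MCRs
equal $\varrho$, which proves \eqref{eq:perbound}.

Lemma \ref{lem:range} now gives part (c) for $u>0$. It also gives part (a), since
$\Phi(-\Delta/2)\le R_m\le R_m^{\circ}$.

\smallskip
{\it Lower bounds.}
Let $a$ attain $R_m$, and fix $\sigma\in(0,1)$ and $\delta>0$. Write a majority
observation as $x_0+\sigma\xi$, where $x_0\sim N(-\Delta,1-\sigma^2)$ is
independent of $\xi\sim N(0,1)$. Lemma \ref{lem:bulk}, with $c=1-R_m$, gives
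\[
R_m\ge(1-R_m)\Pr\big(|x_0|\le\sqrt{2m}-\delta\big)-4\sigma/\delta-o(1).
\]
The probability converges to $\Phi\{-(u+\delta)/\sqrt{1-\sigma^2}\}$. Let
$\sigma\to0$ and then $\delta\to0$. Every limit point $R$ of $R_m$ satisfies
$R\ge(1-R)\Phi(-u)$, which completes (b).

Finally, let $u<0$ in part (c), and let $a$ attain $R_m^{\circ}$. For some
$\delta>0$ and all large $m$, Lemma \ref{lem:bulk} applies at both
$x_0=\pm\Delta/2$. By \eqref{eq:c3}, the two values of $\EE\,a(x_0+\sigma\xi)$ add
up to one. Hence $|1-2R_m^{\circ}|\le8\sigma/\delta+o(1)$. Letting $\sigma\to0$
completes the proof. $\blacksquare$

\section{Remaining Proofs}
\label{app:remain}

\noindent{\bf Proof of Proposition \ref{prop:basic}}.
The feasible sets contain $a\equiv1/2$ and are weak-$*$ compact, and $A(0)$ is
weak-$*$ continuous. So the infima are attained. The constraints are jointly
convex in $(a,\tau)$ and weaken as $\tau$ grows, which gives convexity and
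monotonicity. By Lemma \ref{lem:onto}, some $e\in\calU^-$ has
$(A(\Delta),A'(\Delta),\ldots,A^{(m)}(\Delta))=(1,0,\ldots,0)$, and hence
$A(0)=-1$. For small $\lambda>0$, the rule $1/2+\lambda e$ takes values in
$[0,1]$ and satisfies \eqref{eq:c1}--\eqref{eq:c3}. Its MCRs equal
$1/2-\lambda$. $\blacksquare$

\bigskip
\noindent{\bf Proof of Proposition \ref{prop:direction}}.
Fix a set of $s$ features, and whiten them. The error of $\widehat\bmu_d$ is then
$O(n_2^{-1/2})$ times a standard normal vector in $\RR^s$. The norm of such a
vector exceeds $\sqrt s+x$ with probability at most $e^{-x^2/2}$. The pooled
covariance matrix is $\mathbf G^{\top}\mathbf G/N'$, where $\mathbf G$ is an
$N'\times s$ standard normal matrix and $N'\sim n_1/4$. With probability at least
$1-2e^{-x^2/2}$, all singular values of $\mathbf G$ are within $\sqrt s+x$ of
$\sqrt{N'}$ \citep[Theorem II.13]{davidson2001}.

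Choose $x$ with $s\log(ep/s)\ll x^2\ll n_2$, and take a union bound over the at
most $(ep/s)^s$ sets. Uniformly over $\|\ww\|_0\le s$ with
$\ww^{\top}\bSigma\ww=1$,
\[
\ww^{\top}(\widehat\bmu_d-\bmu_d)=o_p(1),\qquad
\ww^{\top}\widehat\bSigma\ww=1+o_p(1).
\]
Since $|\ww^{\top}\bmu_d|\le\Delta$ for these vectors, the empirical ratio is
uniformly within $o_p(1)$ of the population ratio. The latter attains its maximum
$\Delta$ at the $s$-sparse vector $\bSigma^{-1}\bmu_d$, and (C3) follows.
$\blacksquare$

\end{document}
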